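\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{assum}[lemma]{Assumption}{\bfseries}{\itshape}
\spnewtheorem{thm}[lemma]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}[lemma]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{cor}[lemma]{Corollary}{\bfseries}{\itshape}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\operatorname{err}}

\title{The Exponential Price of Adapting a Basis by Temporal Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the quality of the basis that temporal difference (TD) learning produces when it moves its own basis functions. The basis is a layer of $K$ rectified linear units, and the task is on-policy evaluation along a corridor that is crossed in an average of $H$ exponentially distributed steps. For every smooth value function with non-vanishing curvature, we determine the error of every fixed point up to constant factors. Accurate fixed points exist if and only if $K\ge\exp((1/10-o(1))H)$. The same units, frozen on a uniform grid, have error $O(K^{-2})$ as soon as $K\ge H$. The cause is a drift that carries the units toward the start state. For nearly constant curvature, we prove that this drift collapses the basis in polynomial time from every initial condition of the two-time-scale mean dynamics.
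\end{abstract}

\section{Introduction}

A linear critic is only as good as its basis. Di Castro and Mannor \cite{DM} proposed to learn the basis with the same temporal difference (TD) signal that trains the linear weights, on a slower time scale. Their algorithm, adaptive basis TD (ABTD), uses the update that is now standard for neural critics. It rests on the expectation that a flexible basis will often help and will hardly ever hurt.

The analysis in \cite{DM} concerns convergence to a fixed point of the update, and says nothing about the basis found there. For a fixed basis the corresponding question has a classical answer: the TD solution is within a factor, depending on the horizon, of the best approximation in the span \cite{TV}. We ask whether an adapted basis is similarly competitive with the best basis in its family, or at least with the one it started from.

We answer this question sharply for a basic long-horizon task. The agent walks along a corridor in about $H$ random steps, and the critic has $K$ rectified linear units (ReLUs) with adjustable knots. The optimal knot density for a value function $J$ is proportional to $|J''|^{2/5}$ \cite{BS}. We show that TD selects the density
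\[
|J''(x)|^{2/5}\exp(-Hx/10)
\]
instead. Thus $K$ units resolve only the first $10\ln K$ steps or so of an episode. For example, with $K\approx\exp(H/20)$ a frozen uniform basis has exponentially small error, while \emph{every} fixed point of the adaptive critic has an error of the same order as a critic with no hidden units. An exponential lower bound on the width holds for every smooth non-affine value function. We also show that the mean dynamics destroy a good initial basis, whether or not they converge.

Several lines of work are related to ours. Menache et al.\ \cite{MMS} and Yu and Bertsekas \cite{YB} adapt a basis by differentiating an error criterion through the TD solution. Nonlinear TD can diverge for specially designed approximators \cite{TV,BB}, and it is a gradient method on reversible chains \cite{Oll,TM}. Guarantees for wide networks are known in the lazy and mean-field regimes \cite{Cai,AL,Zhang}. Li et al.\ \cite{Li} prove that TD updates acquire useful ReLU features on a family of problems with quadratic signals. In univariate regression, a slow hidden layer provably places its units well \cite{MB}. On the negative side, Kumar et al.\ \cite{Kumar} observed that bootstrapping makes deep critics lose expressivity, and analyzed this through implicit regularization in kernel and deep linear models. Our result needs no regularization or noise. To our knowledge, it is the first characterization of the error of all TD fixed points of a ReLU network in terms of width and horizon.

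The closest precedent for the mechanism comes from numerical analysis. The nodes of moving finite elements tend to follow characteristics, and in steady convection problems they pile up at the boundary \cite{Baines,Miller}. Our theorems establish a quantitative form of this effect for TD learning.

Section \ref{sec:prelim} sets up the model, Section \ref{sec:main} states the results, Section \ref{sec:analysis} proves them, and Section \ref{sec:disc} discusses their consequences and limits.

\section{Preliminaries}\label{sec:prelim}

In this section we describe the chain, the critic, and the mean dynamics of the basis. The policy is fixed throughout.

\subsection{The Framework}

The state space is $[0,1)$. For a real number $H\ge2$, the state that follows $x$ is
\[
y=x+Z/H \pmod 1,
\]
where $Z$ is an independent exponential variable with mean one. Passing $1$ ends an episode and starts the next, so $H$ is the mean episode length. The stationary distribution is uniform, and $\|\cdot\|$ is the norm of $L^2[0,1]$.

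Let $Pf(x)=\E[f(y)|x]$. If $f$ is continuous on $[0,1]$, then differentiating the integral that defines $Pf$ shows that $u=Pf$ is the unique solution of
\begin{equation}\label{eq:P}
u'=H(u-f),\qquad u(0)=u(1).
\end{equation}
As in \cite{DM} we use the average reward criterion. A reward $g$ with mean $\eta$ has a differential value function $J$ satisfying $J-PJ=g-\eta$. Every $J$ arises from some reward.

\begin{assum}\label{as:J}
$J\in C^3[0,1]$, $0<m\le|J''|\le M$, and $|J'''|\le\kappa m$.
\end{assum}

For example, the reward $g(x)=-x/H$ gives $J''=1$ and $\kappa=0$. Changing the sign of the reward if necessary, we take $J''>0$.

Notation: $c$ and $C$ denote positive constants that depend only on $m,M,\kappa$, and never on $H$ or $K$. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{The Adaptive Critic}

The critic and its TD signal are
\[
\tilde J(x)=r_0x+\sum_{k=1}^K r_k(x-s_k)_+,\qquad d=g(x)-\eta+\tilde J(y)-\tilde J(x).
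\]
We call the $s_k$ \emph{knots}. A \emph{kink} is a point of $(0,1)$ where the slope of $\tilde J$ changes. Since $J$ is defined up to a constant, the error is
\[
\err(\tilde J)=\min_{c_0\in\mathbb R}\|J-\tilde J-c_0\|.
\]
ABTD moves $r$ along $d\,\nabla_r\tilde J(x)$ and $s$ along $d\,\nabla_s\tilde J(x)$. A \emph{fixed point} is a pair $(r,s)$ at which both mean updates vanish:
\begin{align}
\E[d\,x]=\E[d\,(x-s_k)_+]&=0, &&1\le k\le K,\label{eq:head}\\
F_k\triangleq-r_k\,\E[d\,\mathbf 1\{x>s_k\}]&=0, &&1\le k\le K.\label{eq:basis}
\end{align}
These equations do not depend on the step sizes or on the order of the time scales. They are also the equations that target networks and nonlinear gradient TD \cite{Maei} aim to solve.

\subsection{The Slow Time Scale}

When the basis is slower than the weights, $r$ solves \eqref{eq:head} and the knots follow $\dot s=F(s)$. Knots may meet, so we use the standard set-valued form of this ODE.

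Let $\mathcal S=\{s:1\ge s_1\ge\dots\ge s_K\}$. Call $s\in\mathcal S$ \emph{regular} if its coordinates differ from each other and from $0$ and $1$. We show below that $F$ is well defined and bounded on the regular points. Let $\bar F(s)$ be the closed convex hull of the limits of $F$ along regular sequences tending to $s$. The slow dynamics are
\begin{equation}\label{eq:ode}
\dot s\in\bar F(s)-N_{\mathcal S}(s),
\end{equation}
where $N_{\mathcal S}$ is the normal cone. At regular points this is $\dot s=F(s)$.

An inclusion of this form has an absolutely continuous solution on $[0,\infty)$ from every initial point, provided $\mathcal S$ is closed and convex and $\bar F$ is bounded and upper semicontinuous with nonempty compact convex values \cite{Henry,Cornet}. These conditions hold here, and our result covers all solutions.

\section{Main Results}\label{sec:main}

We first record what the same units achieve when they are placed in other ways. We then turn to the fixed points and trajectories of ABTD.

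\subsection{Benchmarks}

\begin{prop}\label{prop:bench}
Suppose Assumption \ref{as:J} holds.
\begin{enumerate}
\item[(a)] With knots frozen on the uniform grid, the solution of \eqref{eq:head} has
\[
\err(\tilde J)\le\Big(1+\frac H{K+1}\Big)\frac{M}{8(K+1)^2}.
\]
\item[(b)] Any critic whose Bellman error $\|\E[d|x]\|$ is at most that of the critic in (a) has $\err(\tilde J)\le(1+H)M/(8(K+1)^2)$.
\item[(c)] Every critical point $(r,s)$ of $\err^2$ with $n$ kinks has $\err(\tilde J)\asymp(n+1)^{-2}$.
\end{enumerate}
\end{prop}

\subsection{The Fixed Points}

Define the increasing function
\[
\Psi(t)=\begin{cases}t^2,&0<t\le1,\\ (1+\ln t)^{5/2},&t>1.\end{cases}
\]

\begin{thm}\label{thm:fixed}
Suppose Assumption \ref{as:J} holds.
\begin{enumerate}
\item[(a)] For every $0\le n\le K$ there is a fixed point with exactly $n$ kinks.
\item[(b)] Every fixed point with $n$ kinks satisfies
\[
\err(\tilde J)\asymp H^{-5/2}\,\Psi\Big(\frac{\exp(H/10)}{n+1}\Big).
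\]
In particular, every fixed point satisfies
\[
\err(\tilde J)\ge c\,\Big(1-\frac{10\ln(K+1)}{H}\Big)_+^{5/2}.
\]
\item[(c)] Fix $H$. Along any sequence of fixed points with $n\to\infty$, the empirical distribution of the kinks converges weakly to the density proportional to $|J''(x)|^{2/5}\exp(-Hx/10)$.
\end{enumerate}
\end{thm}

Hence, as $H\to\infty$, fixed points with vanishing error exist if and only if $\ln K\ge(1/10-o(1))H$. The proof is local, so curvature on one interval suffices for an exponential lower bound.

\begin{cor}\label{cor:all}
Let $J\in C^3[0,1]$ be non-affine, and let $I$ be a closed interval of positive length on which $J''\ne0$. There is $c_{J,I}>0$ such that every fixed point has $\err(\tilde J)\ge c_{J,I}$ whenever $K+1\le\exp(H|I|/40)$.
\end{cor}

Two extensions are immediate. First, the results hold for networks $r_0x+\sum_kr_k(w_kx+b_k)_+$ with all parameters trained, because these give the same orthogonality conditions at each kink. Second, TD($\lambda$) replaces $I-P$ by $(I-\lambda P)^{-1}(I-P)=I-P_\lambda$, where $P_\lambda=(1-\lambda)\sum_{i\ge0}\lambda^iP^{i+1}$. A geometric sum of independent exponential variables is exponential. So the results hold for TD($\lambda$) with $(1-\lambda)H$ in place of $H$, as long as $(1-\lambda)H\ge2$.

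\subsection{The Trajectories}

Theorem \ref{thm:fixed} leaves open the possibility that the basis keeps moving among good configurations. The next theorem excludes this. We set $s_R=0$ when $R>K$.

\begin{thm}\label{thm:dyn}
Suppose Assumption \ref{as:J} holds, $K\ge1$, and $s(t)$ solves \eqref{eq:ode} with $s(0)\in[0,1]^K$.
\begin{enumerate}
\item[(a)] Let $\kappa\le1/100$. There is an integer $R\le C\ln H$ such that, for all $T\ge K^5H^4$,
\[
\frac1T\int_0^Ts_R(t)\,dt\le\frac{C\ln(KH)}H.
\]
Outside a fraction $C\ln(KH)/H$ of the times in $[0,T]$, every linear combination of the current basis functions has error at least $c/\ln^2H$.
\item[(b)] Let $\kappa$ be arbitrary, $H\ge C$ and $K\le\exp(cH)$. Every time interval of length $K^5H^4$ contains a time at which every such combination has error at least $c/\ln^2H$.
\end{enumerate}
\end{thm}

Part (a) says that, on average over time, all but $O(\ln H)$ units lie within $O(\ln(KH))$ steps of the start. Retraining the linear weights cannot repair this loss.

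\subsection{Other Dynamics and Higher Dimensions}

A qualitative form of the obstruction holds for general smooth flows. Let $B\subset\mathbb R^D$ be a ball. Let the velocity $v$, the reward rate $G$ and the value function $J$ be $C^2$ on $\bar B$, with $G+v\cdot\nabla J-\beta J=0$ for a discount rate $\beta\ge0$. Let the sampling density $\mu$ be continuous and positive on $\bar B$.

The critic is $\tilde J=\sum_kr_k\phi_k$, where the $\phi_k$ are the hat functions of a simplicial mesh covering $B$ with adjustable vertices $s_k$. Its continuous-time TD error \cite{Doya} is $\delta=G+v\cdot\nabla\tilde J-\beta\tilde J$. Since $\nabla_{s_k}\tilde J=-\phi_k\nabla\tilde J$, a fixed point satisfies
\begin{equation}\label{eq:mesh}
\int\delta\,\phi_k\,\mu=0,\qquad\int\delta\,\phi_k\nabla\tilde J\,\mu=0\qquad\text{whenever }\operatorname{supp}\phi_k\subset B.
\end{equation}
Meshes of size $h$ are \emph{quasi-uniform} if each simplex has diameter at most $h$ and contains a ball whose radius is a fixed fraction of $h$.

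\begin{prop}\label{prop:mesh}
Suppose $(\nabla^2J)v$ is not identically zero in $B$. Then no sequence of solutions of \eqref{eq:mesh}, on quasi-uniform meshes with $h\to0$, converges to $J$ in $W^{1,\infty}(B)$.
\end{prop}

\section{Analysis}\label{sec:analysis}

We derive differential equations for the error, and then use them to study fixed points and trajectories in turn.

\subsection{The Error Equations}

Put $e=J-\tilde J-c_0$ and $u=Pe$, with $c_0$ chosen so that $u(0)=u(1)=0$. Let $\delta(x)=\E[d|x]$. The Bellman equation and \eqref{eq:P} give
\begin{equation}\label{eq:err}
e=u+\delta,\qquad u'=-H\delta.
\end{equation}
In particular $\delta$ is continuous, and $\int\delta=\int\delta u=0$.

Points $1=t_0>t_1>\dots>t_n>t_{n+1}=0$ divide the corridor into \emph{cells} $(a_j,b_j)=(t_{j+1},t_j)$, $0\le j\le n$. Note that cells are numbered from the right. We write $h_j=b_j-a_j$ and $z_j=Hh_j$, and omit the index when discussing a single cell.

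For now let $t_1,\dots,t_n$ be the knots in $(0,1)$. Equations \eqref{eq:head} say that $\delta$ is orthogonal to every continuous $\phi$ that is affine on each cell. Since $H\int\delta\phi=\int u\phi'$, they are equivalent to
\begin{equation}\label{eq:mean}
\int_{a_j}^{b_j}u=0,\qquad 0\le j\le n.
\end{equation}
In that case $\int e=0$, so $\err(\tilde J)=\|e\|$.

By \eqref{eq:P}, $\langle\phi-P\phi,\phi\rangle=\|\phi-P\phi\|^2$, which is positive unless $\phi$ is constant. So \eqref{eq:head} determines $\tilde J$ up to a constant. Since $F_k=0$ when $s_k<0$, the vector $F$ is well defined at regular points.

\begin{lemma}\label{lem:lower}
If $J''\ge m$ on an interval of length $h$ and $\ell$ is affine, then $\int(J-\ell)^2\ge m^2h^5/720$ over that interval.
\end{lemma}
\begin{proof}
Let $f=(x-a)^2(b-x)^2$ on the interval $(a,b)$. Then $\int(J-\ell)f''=\int J''f\ge mh^5/30$ and $\int(f'')^2=4h^5/5$. Apply the Cauchy--Schwarz inequality.\qed
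\end{proof}

\begin{proof}[of Proposition \ref{prop:bench}(a,b)]
Let $h=1/(K+1)$, and let $\ell$ be the piecewise linear interpolant of $J$ on the grid. Then $\|\delta\|^2=\langle\delta,e\rangle=\langle\delta,J-\ell\rangle$, so $\|\delta\|\le Mh^2/8$. By \eqref{eq:mean}, $\|u\|\le h\|u'\|=Hh\|\delta\|$, which proves (a). For any critic, $u(0)=0$ gives $\|u\|\le\|u'\|=H\|\delta\|$, which proves (b).\qed
\end{proof}

\subsection{Analysis of the Fixed Points}

In this subsection $t_1,\dots,t_n$ are the kinks. At a kink $t$, some unit has $s_k=t$ and $r_k\ne0$. At a fixed point, $\delta$ is therefore orthogonal to $(x-t)_+$ and $\mathbf 1\{x>t\}$, as well as to $1$ and $x$. Also, $e''=J''$ inside each cell. By \eqref{eq:err}, on each cell
\begin{equation}\label{eq:cell}
\delta''-H\delta'=J'',\qquad\int_a^b\delta=\int_a^bx\,\delta=0.
\end{equation}
The cells interact only through the continuity of $\delta$. A decoupling of this kind is classical for least squares splines with free knots \cite{BCSW}. The term $H\delta'$ is the effect of bootstrapping.

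Define
\[
q(z)=\frac1{\coth(z/2)-2/z}-\frac6z,\qquad L(z)=\frac12\ln\frac{1+q(z)}{1-q(z)}.
\]

\begin{lemma}\label{lem:cell}
Problem \eqref{eq:cell} has a unique solution. For some $\xi,\xi'\in[a,b]$,
\begin{equation}\label{eq:ends}
\delta(a)=J''(\xi)\frac{h^2}{12}\big(1-q(z)\big),\qquad
\delta(b)=J''(\xi')\frac{h^2}{12}\big(1+q(z)\big).
\end{equation}
Moreover $0<q<1$, $L(z)=z/10+O(z^3)$ as $z\to0$, and $L(z)=\frac12\ln z+O(1)$ as $z\to\infty$.
\end{lemma}
\begin{proof}
A solution of the homogeneous equation is a combination of $1$ and $\exp(Hx)$. It is monotone, so it is orthogonal to $1$ and $x$ only if it is zero. This gives uniqueness, and hence existence.

By Rolle's theorem, a nonzero element of $U=\operatorname{span}\{1,x,x^2,\exp(-Hx)\}$ has at most three zeros, counted with multiplicity. So there are $A_-,A_+\in U$ that vanish at $a$ and $b$ and satisfy
\[
A_-'(a)=1,\quad A_-'(b)=0,\qquad A_+'(a)=0,\quad A_+'(b)=-1.
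\]
They have no further zeros, so both are positive on $(a,b)$. Since $A_\pm''+HA_\pm'$ is affine, integration by parts gives
\begin{equation}\label{eq:kernel}
\delta(a)=\int_a^bA_-J'',\qquad\delta(b)=\int_a^bA_+J''.
\end{equation}
By the mean value theorem it remains to treat $J''=1$.

Rescale the cell to $[-\frac12,\frac12]$ and put $y=z/2$. Direct substitution shows that the solution is $h^2$ times
\[
-\frac xz+\frac{y}{12(y\cosh y-\sinh y)}\Big(\exp(zx)-\frac{\sinh y}y\Big).
\]
The values of this expression at $\pm\frac12$ are $(1\pm q(z))/12$.

Positivity of $A_-$ gives $q<1$, and $0<\coth y-1/y<y/3$ gives $q>0$. The expansion $\coth y-1/y=y/3-y^3/45+O(y^5)$ gives $q(z)=z/10+O(z^3)$ near zero. For large $z$, $q(z)=1-4/z+O(z^{-2})$.\qed
\end{proof}

The function $\ln J''$ is $\kappa$-Lipschitz. So a product of the ratios $J''(\xi)/J''(\xi')$ over distinct cells lies between $\exp(-\kappa)$ and $\exp(\kappa)$. We also have $\delta(b_{j+1})=\delta(a_j)$ and $\delta(b_j)\asymp h_j^2$. Thus \eqref{eq:ends} yields
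\begin{equation}\label{eq:rec}
z_j\asymp y_j,\qquad\text{where}\quad y_0=z_0,\quad y_{j+1}=y_j\exp(-L(z_j)).
\end{equation}

\begin{lemma}\label{lem:seq}
Let $z_0,\dots,z_n>0$ satisfy \eqref{eq:rec} and have sum $H'\ge2$. Then $\sum_jz_j^5\asymp\Psi(t)^2$, where $t=\exp(H'/10)/(n+1)$.
\end{lemma}
\begin{proof}
The sequence $y_j$ is decreasing. Let $p$ be the first index in $\{0,\dots,n\}$ with $y_p\le1$, or $p=n+1$ if there is none. Put $\ell=\sum_{j\ge p}z_j$.

For $p\le j\le n$ we have $z_j\le C$ and $L(z_j)\asymp y_j$. Hence $|y_j^a-y_{j+1}^a|\asymp z_j^{a+1}$ for $a\in\{-1,2,4\}$. Summing with $a=2$ gives $\sum_{j\ge p}z_j^3\le C$, so $\sum_{j\ge p}L(z_j)=\ell/10+O(1)$. Together with the sums for $a=-1$ and $a=4$, this gives
\begin{equation}\label{eq:fine}
y_{n+1}\asymp y_p\exp(-\ell/10),\quad
n+1-p\asymp\frac1{y_{n+1}}-\frac1{y_p},\quad
\sum_{j\ge p}z_j^5\asymp y_p^4-y_{n+1}^4.
\end{equation}

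\noindent\textbf{Case $p=0$.} Here $\ell=H'\ge2$, so $\sum_jL(z_j)\ge c$ and $y_{n+1}\le(1-c)y_0$. Then \eqref{eq:fine} gives $t\asymp y_0\le1$ and $\sum_jz_j^5\asymp y_0^4\asymp\Psi(t)^2$.

\noindent\textbf{Case $p\ge1$.} For $j<p$ we have $L(z_j)\ge c$, so these $y_j$ decrease geometrically. The remaining terms contribute at most $C$ to $\sum_jz_j^5$. Therefore
\[
H'-\ell\asymp y_0,\qquad\sum_jz_j^5\asymp y_0^5,\qquad p\le1+C\ln y_0.
\]
The growth of $L$ gives $y_p\ge c\,y_{p-1}^{1/2}\ge c$. If $p\le n$, then $y_p\asymp1$, and \eqref{eq:fine} gives $n+2-p\asymp\exp(\ell/10)$. This relation is trivial if $p=n+1$. Since $n+2-p\le n+1\le p(n+2-p)$,
\[
\ln t=(H'-\ell)/10+O(1+\ln p).
\]
So $cy_0-C\le\ln t\le Cy_0$. As $y_0>1$, this implies $\Psi(t)\asymp y_0^{5/2}$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:fixed}]
\textbf{Part (a).} Consider the simplex of cell lengths $(h_0,\dots,h_n)$. When $h_j>0$, let $\delta_j$ solve \eqref{eq:cell} on cell $j$. By \eqref{eq:ends}, the quantities $\delta_j(b_j)$ and $\delta_j(b_j)/\delta_j(a_j)$ extend continuously to $h_j=0$, with values $0$ and $1$. Hence
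\[
\gamma_j=\delta_j(b_j)\prod_{i<j}\frac{\delta_i(b_i)}{\delta_i(a_i)}
\]
is continuous and nonnegative on the simplex, and vanishes exactly when $h_j=0$.

Every point therefore lies in one of the closed sets $\{\gamma_j=\max_i\gamma_i\}$ for an index $j$ with $h_j>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these $n+1$ sets have a common point. There all $\gamma_j$ are equal and positive. So all $h_j$ are positive, and the $\delta_j$ join into a continuous function $\delta$.

Put $u(x)=-H\int_0^x\delta$ and $e=u+\delta$. By \eqref{eq:cell}, $u$ vanishes at the ends of each cell and has mean zero on it. By \eqref{eq:P}, $u=Pe$. The function $J-e$ is continuous and affine on each cell, so up to a constant it is a critic whose mean TD error is $\delta$. Placing the unused knots at $1$, we obtain a fixed point.

On each cell, $e$ is convex, has mean zero, and is positive at both ends. So $e'(a+)<0<e'(b-)$, and all $n$ interior points are kinks.

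\textbf{Part (b).} At a fixed point $u$ vanishes at the ends of each cell, so $e=\delta=O(h_j^2)$ there. Since $|e''|\le M$, we have $|e|\le Ch_j^2$ on cell $j$. With Lemma \ref{lem:lower}, this gives
\[
\err(\tilde J)^2\asymp\sum_jh_j^5=H^{-5}\sum_jz_j^5.
\]
Apply Lemma \ref{lem:seq} with $H'=H$.

\textbf{Part (c).} By the proof of (b), $\max_jh_j\to0$. On a cell rescaled to $[0,1]$, the space $U$ tends to the cubic polynomials as $z\to0$. So the kernels in \eqref{eq:kernel}, normalized to have integral one, tend to $12x(1-x)^2$ and $12x^2(1-x)$. These densities have means $2/5$ and $3/5$. Uniformly over the cells,
\[
\ln\delta(b)-\ln\delta(a)=\frac h5\Big(H+\frac{J'''(a)}{J''(a)}\Big)+o(h).
\]
Summing shows that $\delta(a_j)$ equals $J''(a_j)^{1/5}\exp(Ha_j/5)(1+o(1))$ times a factor independent of $j$. Also $\delta(a_j)=J''(a_j)h_j^2(1+o(1))/12$. So $1/h_j$ is proportional to $J''(a_j)^{2/5}\exp(-Ha_j/10)$, up to a uniform factor $1+o(1)$. The claim follows by taking Riemann sums.\qed
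\end{proof}

\begin{proof}[of Corollary \ref{cor:all}]
If some cell meets $I$ in length at least $|I|/4$, use Lemma \ref{lem:lower}. Otherwise $K\ge1$, and the cells contained in $I$ are consecutive and have total length at least $|I|/2$. They satisfy \eqref{eq:rec} with constants depending on $J$ and $I$. Lemma \ref{lem:seq} applies with $H'\ge H|I|/2\ge2$ and $\ln t\ge H|I|/40$. It bounds $\sum_jh_j^5$ below by a constant, and Lemma \ref{lem:lower} finishes the proof.\qed
\end{proof}

\begin{proof}[of Proposition \ref{prop:bench}(c)]
At a critical point, the centered error itself satisfies \eqref{eq:cell} with $H=0$. Equations \eqref{eq:ends} then hold with $q=0$, by the same proof with $U$ the cubic polynomials. Hence $h_j\asymp h_0\asymp1/(n+1)$ for all $j$, and $\err^2\asymp\sum_jh_j^5$ as before.\qed
\end{proof}

\subsection{Analysis of the Trajectories}

We construct a weighted sum of the knots that decreases unless the basis has collapsed.

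Fix a regular $s$ with $n$ knots in $(0,1)$, so that $t_k=s_k$ for $1\le k\le n$, and let $r$ solve \eqref{eq:head}. Define
\[
Q=ue'+\tfrac12H\delta^2,\qquad E_j=\int_{a_j}^{b_j}(u')^2,\qquad Y_j=(1+1/z_j)E_j.
\]
The jump of $e'$ at $s_k$ is $-r_k$, and $H\int_{s_k}^1\delta=u(s_k)$. With \eqref{eq:err}, this gives
\begin{equation}\label{eq:flux}
HF_k=Q(s_k+)-Q(s_k-)\quad(k\le n),\qquad Q'=(u')^2+uJ''\ \text{ inside cells}.
\end{equation}
This identity explains the drift. The function $Q$ rises across each cell, and the downward jumps that compensate for these rises push the knots to the left.

\begin{lemma}\label{lem:local}
Let $\psi(z)=z^5/(1+z)^2$. On each cell,
\[
E\ge cH^{-3}\psi(z),\qquad\sup|Q|+\sup H\delta^2\le CY,\qquad Y\le E+\sup H\delta^2.
\]
If $\kappa(h+1/H)\le1/54$, then also $Q(b-)-Q(a+)\ge E/2$.
\end{lemma}
\begin{proof}
In this proof norms are taken over the cell. By \eqref{eq:mean}, $\sup|u|\le\sqrt{hE}$. Also $\|\delta\|=\sqrt E/H$. With Lemma \ref{lem:lower},
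\begin{equation}\label{eq:sandwich}
mh^{5/2}/27\le\|e\|\le(h+1/H)\sqrt E,
\end{equation}
which gives the first inequality.

The function $e$ is affine up to a remainder of size at most $Mh^2$ and slope at most $Mh$. Using \eqref{eq:sandwich},
\[
\sup|e'|\le Ch^{-3/2}\big(\|e\|+h^{5/2}\big)\le C(1+1/z)\sqrt{E/h}.
\]
Hence $\sup|ue'|+\int|u'e'|\le CY$. The function $H\delta^2$ has mean $E/z$ and derivative $2u'(u'-e')$, so its total variation is at most $CY$. The second and third inequalities follow.

Finally, by \eqref{eq:mean} and \eqref{eq:sandwich},
\[
\Big|\int uJ''\Big|=\Big|\int u\,\big(J''-J''(a)\big)\Big|\le\kappa mh^{5/2}\sqrt E\le27\kappa(h+1/H)E.
\]
Integrating $Q'$ gives the last claim.\qed
\end{proof}

On short cells $Y_j$ is much larger than $E_j$. We control it through the diagonal dominance of the Gram matrix of hat functions, a device due to Ciesielski \cite{Cie}.

\begin{lemma}\label{lem:weighted}
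If $\theta_0,\dots,\theta_n>0$ and $1\le\theta_{j+1}/\theta_j\le5/4$, then
\[
\sum_{j=0}^n\theta_jY_j\le C\sum_{j=0}^n\theta_j\big(E_j+H^{-3}z_j^4\mathbf 1\{z_j\le1\}\big).
\]
Moreover, $\sum_jY_j\le CH^2$ and $|F_k|\le CH$.
\end{lemma}
\begin{proof}
Let $D_k=\delta(t_k)$. Let $\rho_j$ be the largest deviation of $\delta$ from its linear interpolant on cell $j$. If $z_j>1$, Lemma \ref{lem:local} gives $H\rho_j^2\le CE_j$. If $z_j\le1$, then $\delta=e-u$ gives $\rho_j\le Mh_j^2/8+2\sqrt{h_jE_j}$. In both cases,
\begin{equation}\label{eq:rho}
H\rho_j^2\le C\big(E_j+H^{-3}z_j^4\mathbf 1\{z_j\le1\}\big).
\end{equation}

For $0\le k\le n+1$, orthogonality of $\delta$ to the hat function at $t_k$ gives
\[
\big|h_{k-1}(2D_k+D_{k-1})+h_k(2D_k+D_{k+1})\big|\le3(h_{k-1}\rho_{k-1}+h_k\rho_k),
\]
where terms with indices out of range are zero. Hence
\[
2|D_k|\le\max(|D_{k-1}|,|D_{k+1}|)+3\max(\rho_{k-1},\rho_k),
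\]
and so
\[
D_k^2\le\tfrac13(D_{k-1}^2+D_{k+1}^2)+9(\rho_{k-1}^2+\rho_k^2).
\]
Multiply by $\theta_k$, with $\theta_{n+1}=\theta_n$, and sum. Since $\frac13(1+\frac54)<1$, we obtain $\sum\theta_kD_k^2\le C\sum\theta_j\rho_j^2$. By Lemma \ref{lem:local}, $Y_j\le E_j+CH(D_j^2+D_{j+1}^2+\rho_j^2)$. Now \eqref{eq:rho} gives the first claim.

As in the proof of Proposition \ref{prop:bench}(a), $\|\delta\|\le M/8$. Thus $\sum_jE_j=H^2\|\delta\|^2\le CH^2$. Taking $\theta_j=1$ and using $\sum_jz_j=H$ bounds $\sum_jY_j$. The bound on $F_k$ follows from \eqref{eq:flux} and Lemma \ref{lem:local}.\qed
\end{proof}

\begin{lemma}\label{lem:drift}
There are weights $0<w_1\le\dots\le w_K\le16K^4H^8$ and an integer $1\le R\le C\ln H$, independent of $s$, such that
\begin{equation}\label{eq:drift}
\sum_{k=1}^Kw_kF_k(s)\le H^4\big(C\ln(KH)-cH(s_R)_+\big)
\end{equation}
at every regular $s$ whose cells all satisfy $\kappa(h_j+1/H)\le1/54$.
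\end{lemma}
\begin{proof}
Let $0<\varepsilon\le1/20$ be a constant to be fixed below. Define
\[
\omega_0=1,\quad\Delta_j=\min(\varepsilon\omega_j,H^2),\quad\omega_{j+1}=\omega_j+\Delta_j,\quad w_j=\omega_j^4,\quad\theta_j=\omega_j^3\Delta_j.
\]
Then $\omega_j\le1+jH^2$, and
\[
1\le\theta_{j+1}/\theta_j\le(1+\varepsilon)^4\le5/4,\qquad w_{j+1}-w_j\le5\theta_j,\qquad\theta_j\le\varepsilon w_j.
\]
Recall that $F_k=0$ for $k>n$. We sum \eqref{eq:flux} by parts and add the nonnegative term $w_{n+1}Q(0+)=w_{n+1}H\delta(0)^2/2$. Lemmas \ref{lem:local} and \ref{lem:weighted} then give
\begin{align*}
H\sum_kw_kF_k&\le w_1Q(a_0+)+\sum_{j=1}^n\big[w_{j+1}Q(a_j+)-w_jQ(b_j-)\big]\\
&\le CH^2+\sum_{j=1}^n\big[C\theta_jY_j-w_jE_j/2\big]\\
&\le CH^2+\sum_{j=1}^n\big[C_1\theta_j\big(E_j+H^{-3}z_j^4\mathbf 1\{z_j\le1\}\big)-w_jE_j/2\big].
\end{align*}
The term $j=0$ from Lemma \ref{lem:weighted} is absorbed in $CH^2$, and $C_1$ does not depend on $\varepsilon$. Fix $\varepsilon=\min(1/20,1/(4C_1))$. The lower bound on $E_j$ gives, for a constant $c_1>0$,
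\[
H^4\sum_kw_kF_k\le CH^5+\sum_{j=1}^n\big[C_1\theta_jz_j^4\mathbf 1\{z_j\le1\}-2c_1w_j\psi(z_j)\big].
\]

For $z\le1$ we have $\psi(z)\ge z^5/4$. Maximizing over $z$,
\[
C_1\theta_jz^4-c_1w_jz^5/4\le C\theta_j^5/w_j^4=C\Delta_j^5/\omega_j\le CH^8\Delta_j/\omega_j.
\]
Also $\sum_{j\le K}\Delta_j/\omega_j\le2\ln\omega_{K+1}\le C\ln(KH)$. Therefore
\begin{equation}\label{eq:almost}
H^4\sum_kw_kF_k\le CH^8\ln(KH)-c_1\sum_{j=1}^nw_j\psi(z_j).
\end{equation}

Let $R$ be the first index with $\varepsilon\omega_R\ge H^2$. Up to that index $\omega_j=(1+\varepsilon)^j$, so $1\le R\le C\ln H$. For $i\ge1$ we have $w_{R+i-1}\ge i^4H^8$. Moreover $i^4\psi(z)\ge(z-1/i)/4$ for all $z\ge0$, because $i^2z^2/(1+z)\ge1/2$ when $z\ge1/i$. Since $\sum_{j\ge R}z_j=H(s_R)_+$,
\[
\sum_{j=1}^nw_j\psi(z_j)\ge\tfrac14H^8\big(H(s_R)_+-1-\ln K\big).
\]
Substituting in \eqref{eq:almost} proves the lemma.\qed
\end{proof}

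\begin{proof}[of Theorem \ref{thm:dyn}]
For almost every $t$, write $\dot s=f-\nu$ with $f\in\bar F(s)$ and $\nu\in N_{\mathcal S}(s)$.

First we check that the knots stay nonnegative. Let $s^-=\min(s,0)$ coordinatewise. Both $s+s^-$ and $s-s^-$ lie in $\mathcal S$, so $\nu\cdot s^-=0$. Also $f_k=0$ when $s_k<0$. Hence $|s^-|^2$ has derivative zero, and $s(t)\in[0,1]^K$ for all $t$.

Let $V=\sum_kw_ks_k$, so that $0\le V\le16K^5H^8$. The weights are positive and increasing, so $s-w\in\mathcal S$. Thus $\nu\cdot w\ge0$ and $\dot V\le w\cdot f$.

\textbf{Part (a).} Since $h_j+1/H\le3/2$, inequality \eqref{eq:drift} holds at all regular points. Its right side is continuous in $s$, so it holds for every $f\in\bar F(s)$. Integrating,
\[
cH^5\int_0^Ts_R(t)\,dt\le CH^4T\ln(KH)+16K^5H^8.
\]
This gives the first claim.

By Markov's inequality, $s_R\le1/2$ outside a fraction $C\ln(KH)/H$ of the times. When $s_R\le1/2$, the knots divide $(1/2,1)$ into at most $R$ intervals. By convexity, the fifth powers of their lengths sum to at least $R^{-4}/32$. Lemma \ref{lem:lower} gives an error of at least $c/R^2$ for any linear weights.

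\textbf{Part (b).} Increasing $\kappa$ if necessary, assume $\kappa>0$, and let $H\ge108\kappa$. If at some time in the interval a cell has length at least $1/(108\kappa)$, then Lemma \ref{lem:lower} gives an error of at least $c$ at that time. Otherwise \eqref{eq:drift} holds at all regular points near the trajectory, and the argument of (a) applies. The average of $s_R$ is then at most $C\ln(KH)/H$. This is at most $1/2$ when $H\ge C$ and $K\le\exp(cH)$, so $s_R\le1/2$ at some time.\qed
\end{proof}

\subsection{Analysis in Higher Dimensions}

\begin{proof}[of Proposition \ref{prop:mesh}]
Suppose such a sequence exists. In this proof constants may depend on the data and the sequence, but not on $h$. Shrink $B$ so that $|(\nabla^2J)v|\ge c$ on it.

On a simplex $S\subset B$, the TD error is a function $\delta_S$ with bounded $C^2$ norm. Its gradient is $\nabla G+((Dv)^\top-\beta I)\nabla\tilde J$. Differentiating the equation for $J$ shows that this gradient tends uniformly to $-(\nabla^2J)v$. By quasi-uniformity, for small $h$ the root mean square $\sigma_S$ of $\delta_S$ on $S$ satisfies
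\[
\sigma_S\ge ch,\qquad\sup_S|\delta_S|\le\sigma_S+Ch\le C\sigma_S.
\]

Let $\chi=\zeta^4$, where $\zeta\ge0$ is a nonzero $1$-Lipschitz function with compact support in $B$. Define
\[
f(x)=\sum_k\chi(s_k)\phi_k(x)\big[G(s_k)-\beta\tilde J(s_k)+v(s_k)\cdot\nabla\tilde J(x)\big].
\]
For small $h$, \eqref{eq:mesh} gives $\int\delta f\mu=0$. On each simplex, $f$ is the linear interpolant of $\chi\delta_S$. With $\chi_S=\max_S\chi$,
\[
|f-\chi_S\delta_S|\le C\big(\sigma_S(\chi_S-\min\nolimits_S\chi)+\chi_Sh^2\big).
\]

Fix a large constant $\Lambda$. If $\max_S\zeta\ge\Lambda h$, then $\chi_S-\min_S\chi\le4\chi_S/\Lambda$, and so
\[
\int_S\delta f\mu\ge\chi_S\sigma_S^2|S|\,(\min\mu-C/\Lambda-Ch)\ge c\chi_Sh^2|S|.
\]
On the other simplices $|\delta f|\le Ch^4$. Summing gives $0\ge ch^2-Ch^4$, which is false for small $h$.\qed
\end{proof}

\section{Discussion}\label{sec:disc}

On the corridor, adapting a ReLU basis by TD raises the required width from polynomial to exponential in the horizon, with exponent exactly $1/10$. This happens on-policy, with exact expectations and with a stable linear critic.

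The proof locates the cause. By \eqref{eq:mean}, $\int_{s_k}^1\delta=\int_{s_k}^1e$. So $F_k$ is exactly the negative partial derivative of $\err^2/2$ with respect to $s_k$, and giving the basis update the true value function would change nothing. The drift arises because the linear weights solve the TD equations instead of minimizing the error. Their dependence on $s$ then contributes to the total derivative, and the update omits this contribution.

This suggests two remedies. One is to descend the Bellman error of the TD solution, including that dependence, as in \cite{MMS,YB}. By Proposition \ref{prop:bench}(b), any such descent from the uniform grid keeps a polynomial guarantee. The other is to shorten the effective horizon. For TD($\lambda$), the threshold in Theorem \ref{thm:fixed} is $(1-\lambda)H=10\ln K$.

Our results have several limits. They concern the mean equations, and we do not analyze the stochastic iterates. The state space is continuous and the units are not smooth, so the model lies outside the formal assumptions of \cite{DM}. The exponential law is proved for exponential steps in one dimension, and Proposition \ref{prop:mesh} is only qualitative. Adaptation may also help early in training, before the drift accumulates. The corresponding laws for other step distributions, radial bases and deep networks remain open.

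\end{document}
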